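# A polynomial-time approximation scheme for element-connectivity augmentation with arbitrary requirements

Claude

*Autonomous unpublished manuscript*

In **Element-Connectivity Augmentation (Element-CA)** we are given an undirected graph, a node set $S$, and requirements $r(u,v)$ between nodes outside $S$. We seek the fewest new edges whose addition gives every pair $r(u,v)$ paths that share no edge and no node of $S$. Any two nodes may be joined, and parallel edges are allowed. The problem contains **Hypergraph Edge-CA**, in which a hypergraph is augmented by edges of size two. Both problems are NP-hard. Nutov gave a $7/4$-approximation for them, and later a $3/2$-approximation. For every fixed $\varepsilon>0$ we give a deterministic polynomial-time $(1+\varepsilon)$-approximation for both. The requirements and the hyperedge sizes are unrestricted. The exponent of the running time depends on $\varepsilon$.

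Key Words and Phrases: connectivity augmentation, element-connectivity, hypergraphs, splitting-off, approximation scheme

## 1. INTRODUCTION

### 1.1 Problem statement

We study the following two problems. Graphs and hypergraphs are undirected and listed explicitly. Requirements are symmetric nonnegative integers, and may be written in binary. New edges may be parallel.

**Element-CA**

*Instance:* A graph $G=(V,E)$, a set $S\subseteq V$, and requirements $r(u,v)$ for $u,v\in V-S$.

*Objective:* Find a smallest edge set $F$ such that, for all $u,v\in V-S$, the graph $G+F$ has $r(u,v)$ $uv$-paths that pairwise share no edge and no node of $S$.

**Hypergraph Edge-CA**

*Instance:* A hypergraph $H=(V,E)$ and requirements $r(u,v)$ for $u,v\in V$.

*Objective:* Find a smallest set $F$ of edges of size two such that, for all $u,v$, the hypergraph $H+F$ has $r(u,v)$ hyperedge-disjoint $uv$-paths.

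Both are NP-hard already for requirements in $\{0,2\}$ [Király et al. 2010]. [Nutov 2009] obtained ratio $7/4$ in general and $3/2$ for requirements at most $2$, and asked for a better ratio or a stronger hardness result. The best previous ratio known to us is $3/2$ for arbitrary requirements [Nutov 2021].

The first problem reduces to the second (Section 4.1), so we use hypergraph notation. A hyperedge *meets* a set $X$ if it has a node in $X$; otherwise $X$ *misses* it. It *crosses* $X$ if it meets both $X$ and $V-X$, and $d_H(X)$ counts the hyperedges that cross $X$. A set is *connected* if the hyperedges contained in it connect it.

Let $R(X)=\max\{r(a,b):a\in X,\ b\notin X\}$, with $R(\emptyset)=R(V)=0$. A maximizing pair $(a,b)$ is a *demand* of $X$, and $a$ is its *inner node*. Put $p^F=R-d_{H+F}$ and $p=p^\emptyset$. By Menger's theorem, $F$ is a solution exactly when $p^F\le0$.

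### 1.2 Our results

**THEOREM 1.1.** *For every fixed $\varepsilon>0$, Element-CA and Hypergraph Edge-CA with arbitrary requirements admit a deterministic polynomial-time $(1+\varepsilon)$-approximation algorithm.*

Thus, unless P = NP, these problems are not APX-hard, although covering a general skew-supermodular function by edges is [Nutov 2009]. Under the same assumption there is no fully polynomial scheme, since the NP-hard instances have polynomially bounded optima.

Theorem 1.1 rests on a structure theorem for splitting-off and on a packing theorem. Stating them requires some definitions.

**DEFINITION 1.1.** An integer set function $q$ with $q(\emptyset)\le0$ is *skew-supermodular* if every two sets $X,Y$ satisfy at least one of

$$q(X)+q(Y)\le q(X\cap Y)+q(X\cup Y),\tag{1}$$
$$q(X)+q(Y)\le q(X-Y)+q(Y-X).\tag{2}$$

A *$q$-transversal* is a nonnegative integer vector $g$ with $g(X)\ge q(X)$ for all $X$. The largest sum of $q$ over a family of disjoint sets is denoted by $\nu(q)$.

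The function $R$ is skew-supermodular [Frank 1992]. Cut functions and monotone submodular functions satisfy the reverse of both (1) and (2), so subtracting them preserves the property.

**DEFINITION 1.2.** A *draft* $(F,g)$ consists of an edge set $F$, possibly with loops, and $g(v)$ *tokens* at each node $v$. Its *cost* is $|F|+g(V)/2$. It is *feasible* if the *slack* $\sigma(X)=g(X)-p^F(X)$ is nonnegative for all $X$. *Splitting* two tokens replaces them by an edge between their nodes, and *unsplitting* is the reverse operation. A feasible draft is *stuck* if no splitting keeps it feasible.

Both operations preserve the cost. A splitting lowers by $2$ the slack of the sets that contain both tokens, and changes no other slack. We use the following facts from [Nutov 2009, Lemmas 1.2 and 3.2, Theorem 1.3]; see also [Benczúr and Frank 1999].

**LEMMA 1.2.**

(i) *If $q$ is skew-supermodular, then every minimal $q$-transversal $g$ has size $\nu(q)$. Hence its support is covered by disjoint sets $Z$ with $g(Z)=q(Z)$.*

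(ii) *For every minimal $p$-transversal, some optimal solution has all its ends in the support of that transversal.*

(iii) *In a stuck draft, $p^F\le1$.*

Part (iii) is stated there for minimal $g$. The general case follows, since a minimal transversal below a stuck one is stuck.

Throughout, $k$ is the optimal value and $w$ is a fixed minimal $p$-transversal, so $w(V)\le2k$. We call $w(X)$ the *weight* of $X$. **All tokens and all ends of new edges lie in the support of $w$.**

By (iii), adding a spanning tree on the $t$ tokens of a stuck draft gives a solution of size at most the cost plus $t/2$. We therefore look for a stuck draft with cost close to $k$ and few tokens. The next theorem describes stuck drafts with many tokens.

**DEFINITION 1.3.** Let $K\subseteq E$. The components of $H-K$ are the *$K$-cells*, and those of $H-K+F$ are the *$K$-components*. A $K$-component is a *tree* if its $F$-edges form a tree after its cells are contracted. The *offer* $O(X)$ is the set of members of $K$ that meet $X$.

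The set $K$ is *$M$-anchored* in a draft if $H+F$ has $M$ disjoint connected sets $W$, called *anchors*, each satisfying $g(W)=p^F(W)=1$ and meeting every member of $K$.

**THEOREM 1.3.** *Let $M\ge18$, and let a stuck draft have more than $6M$ tokens. In polynomial time one can find an $M$-anchored set $K$ such that all but at most $6M$ tokens are alone in their $K$-components. Moreover, the offers of the one-token $K$-components form a chain whose largest member is $K$.*

For fixed $K$, a draft, and $L\subseteq K$, define

$$f(X)=g(X)+d_{H-K+F}(X)+|O(X)|,\qquad q_L(X)=R(X)-d_{H-K+F}(X)-|L\cup O(X)|.\tag{3}$$

Write $q=q_\emptyset$. The draft is *$K$-feasible* if $f\ge R$, that is, if $g$ is a $q$-transversal. A set is *tight* if $f(X)=R(X)$. We use the following properties without comment.

- Each $q_L$ is skew-supermodular, $q_L$ is nonincreasing in $L$, and $q_K$ is symmetric.
- $q(X)\le p^F(X)$, with equality when $X$ contains no member of $K$.
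- $q_L(X)\le q_L(X\cap A)$ if the $K$-component $A$ contains the inner node of $X$. So transversals can be checked on each component separately. The minimum size $\nu_L(U)$ of a $q_L$-transversal on a union $U$ of components is therefore additive over these components.
- All these transversals can be tested and minimized by minimum cut computations.

**DEFINITION 1.4.** Fix $K$ and an integer $D$. A cell is *small* if its weight lies in $[1,D]$, and *large* if its weight exceeds $D$. A *cluster* consists of some small cells, a tree of new edges on them, and tokens that make it $K$-feasible. It is *closed*, a *leaf*, or *rich* if it has zero, one, or at least two tokens, respectively. A leaf is rooted at its token, and a *branch* consists of a cell and all its descendants.

Suppose we have a set of *colors*, each *allowing* a family of offers that can be recognized in polynomial time. A *packing* partitions the small cells into clusters and gives each leaf a color that allows its offer. Its cost is the total cost of its clusters. A packing is *regular* if:

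- its clusters have at most $2D^2$ cells; and
- for each color, the offers of all branches of the leaves of that color lie in one chain, and the allowed members of this chain are closed upwards in it.

**THEOREM 1.4.** *Fix $D$, rationals $\eta,\delta\in(0,1)$, and the number of colors. For sufficiently large $k$ there is a deterministic polynomial-time algorithm with the following guarantee.*

*Let $\mathcal P_0,\mathcal P_1$ be regular packings that use disjoint sets of colors. Let $\bar c$ be the average of their costs, and $n_\chi$ the average of their numbers of leaves of color $\chi$, with coefficients $1-\delta$ and $\delta$. Given these averages, but not the packings, the algorithm finds a packing of cost at most $\bar c+\eta k$. It has $n'_\chi\le n_\chi$ leaves of color $\chi$, where $\sum_\chi(n_\chi-n'_\chi)\le\eta k$. Its clusters have a bounded number of cells and tokens.*

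Our algorithm works upwards along the chain of Theorem 1.3. It first tries to eliminate a one-token component by unsplitting edges elsewhere. If this fails, the current draft defines a regular packing, and so does an optimal solution. Theorem 1.4 then moves a $\delta$-fraction of the way from the first packing to the second.

Theorems 1.3, 1.4 and 1.1 are proved in Sections 2, 3 and 4. Section 5 lists open problems.

### 1.3 Related work

*Exact algorithms.* Splitting off a minimal transversal is the method of [Frank 1992], who solved the problem for graphs with edge-connectivity requirements. For hypergraphs, uniform requirements are solvable in polynomial time [Bang-Jensen and Jackson 1999], also when they are imposed on a subset of the nodes [Benczúr and Frank 1999]. [Szigeti 1999] solved the variant in which hyperedges of minimum total size are added.

*Stuck splitting-off.* The work closest to Theorem 1.3 is [Bernáth and Király 2012]. They analyzed the stuck case for hypergraphs and bounded the remainder in terms of the largest hyperedge size. The observation that many stuck tokens force large hyperedges is theirs. We prove the form of it that we need directly, using a variant of Lovász's three-set cut inequality.

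*Rounding.* Section 3 uses the shifting technique [Hochbaum and Maass 1985], Ramsey's theorem, and the nibble method [Rödl 1985]. Lemma 3.3 is an algorithmic form of the fractional Frankl–Rödl–Pippenger theorem [Kahn 1996].

## 2. PROOF OF THEOREM 1.3

Fix a stuck draft and write $d=d_{H+F}$. Recall that $p^F\le1$.

Let $W$ be an anchor, and let $a_W$ be its inner node. If $a_W\in W'\subseteq W$, then $R(W')\ge R(W)$. Hence $d(W')\ge d(W)$ and $(d+g)(W')\ge(d+g)(W)$. The cut inequalities now give

$$d(X-W)\le d(X)\ \text{ if }a_W\notin X,\qquad (d+g)(X\cup W)\le(d+g)(X)\ \text{ if }a_W\in X.\tag{4}$$

**LEMMA 2.1.** *Let $K$ be $M$-anchored, where $M\ge18$. If $R(Y)>0$ and $Y$ contains a member $e$ of $K$, then $\sigma(Y)\ge M/3$.*

PROOF. Fix a demand $(a,b)$ of $Y$, and discard the anchors that contain $a$ or $b$.

Suppose that at least $M/2-1$ remaining anchors have their inner nodes in $Y$. Add them to $Y$. By (4), $d+g$ does not increase. The resulting set has $d\ge r(a,b)-1$ and at least $M/2-1$ tokens, so $\sigma(Y)\ge M/2-2$.

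Otherwise at least $M/2-1$ remaining anchors have their inner nodes outside $Y$. Remove them from $Y$ one at a time. In every removal after the first, $e$ crosses both the current set $X$ and the anchor $W$, but does not meet $W-X$. So $d(X-W)+d(W-X)\le d(X)+d(W)-1$, and $d$ drops by at least one. The final set has $d\ge r(a,b)-1$. Thus $\sigma(Y)\ge M/2-3\ge M/3$. □

We will use the following observation twice.

(∗) Let $p^F(X)=1$, and let $C$ be the connected component of $X$ that contains its inner node. Then $C$ and $X$ are crossed by the same hyperedges, and $p^F(C)=1$.

Indeed, every hyperedge crossing $C$ crosses $X$, while $R(C)\ge R(X)$ and $p^F(C)\le1$.

Since the draft is stuck, every two tokens $x,y$ lie in a set of slack at most $1$. Such a set has $p^F=1$ and no other token. In particular, the tokens are at distinct nodes. Let $X_{xy}$ be an inclusion-minimal such set, and let $a_{xy}$ be its inner node.

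If $X,Y$ are the sets of two disjoint pairs, then $X\cap Y$ has no token, so (1) fails for $p^F$. By (2), $p^F(X-Y)=1$, and minimality gives $X\cap Y=\emptyset$. Hence the pairs whose sets contain a given node form a star or a triangle. We can therefore orient each pair as $x\to y$ so that $a_{xy}$ belongs to at most one set $X_{xz}$ with $z\ne y$.

Call a token *good* if it has outdegree at least $3M$ in this tournament. Fewer than $6M$ tokens are not good. Let $x$ be good. A digraph with outdegrees at most one is 3-colorable. So $x$ has $M$ out-neighbors whose pair sets $Y_1,\dots,Y_M$ have the following property: the inner node of $Y_j$ lies in $P_j=Y_j-\bigcup_{l\ne j}Y_l$. Consequently $d(P_j)\ge d(Y_j)$.

Let $Z=\bigcap_jY_j$. We claim that

$$\sum_jd(Y_j)\ \ge\ \sum_jd(P_j)+\bigl|\{e: e\text{ crosses }Z\text{ and some }P_j\text{ misses }e\}\bigr|.\tag{5}$$

Suppose $e$ crosses exactly $m$ of the sets $P_j$. If $m\ge2$, it crosses the corresponding sets $Y_j$. If $m=1$, it crosses some $Y_j$. If $e$ also crosses $Z$, then it crosses at least one $Y_j$ when $m=0$, at least $M-1$ of them when $m=1$, and all of them when $m\ge2$. This proves (5).

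It follows that $p^F(P_j)=1$ for all $j$, and that every hyperedge crossing $Z$ crosses every $P_j$. In particular, no edge of $F$ crosses $Z$. Let $A_x$ be the component of $Z$ containing $x$, and let $K_x$ be the set of hyperedges crossing $A_x$. By (∗) applied to the sets $P_j$, the set $K_x$ is $M$-anchored.

Let $K$ be the union of the sets $K_x$ over all good $x$. Pair sets have slack $1$, so by Lemma 2.1 none contains a member of $K$. Hence each $A_x$ is a one-token $K$-component with offer $K_x$.

Finally, let $A,B$ be one-token $K$-components, with tokens $x,y$. Apply (∗) to $X_{xy}$. The component $C$ contains a token, say $y$, so $C\subseteq B$. Every hyperedge crossing $X_{xy}$ meets $B$, and therefore $A\subseteq X_{xy}$. Every member of $O(A)$ then crosses $X_{xy}$, so $O(A)\subseteq O(B)$.

The offers thus form a chain. In particular $K$ equals one of the sets $K_x$, so it is $M$-anchored. The pair sets can be found by minimum cut computations. This proves Theorem 1.3.

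## 3. PROOF OF THEOREM 1.4

### 3.1 Joining two components

Let $A,B$ be disjoint $K$-feasible components with chosen tokens $u\in A$ and $v\in B$. To *join* them is to split $u$ and $v$.

Write $B\prec A$ if $v$ is the only token of $B$, and $O(B)\subseteq O(X)$ for some tight $X\subseteq A$ containing $u$. This implies $O(B)\subseteq O(A)$, so $\prec$ is transitive.

**LEMMA 3.1.**

(i) *If neither $A\prec B$ nor $B\prec A$, then the join is $K$-feasible. In particular, this holds if the two offers are not nested.*

(ii) *If $B\prec A$ and the join is $K$-feasible, then $A$ has one token, $O(A)=O(B)$, and some pair between $A$ and $B$ has requirement $|O(A)|+1$.*

(iii) *The union of two tight sets with a common token is tight.*

PROOF. (i) Let $X\subseteq A\cup B$ be violated after the join, with its inner node in $A$, say. Then $u,v\in X$, and before the join $f(X)\le R(X)+1\le f(X\cap A)+1$. The token $v$ already accounts for this difference of one. So $X\cap A$ is tight, $B\subseteq X$, $B$ has one token, and $O(B)\subseteq O(X\cap A)$. Thus $B\prec A$.

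(ii) Let $X$ witness $B\prec A$, and let $(a,b)$ be its demand. After the join, $X\cup B$ has $f$-value $r(a,b)-1$, so $b\in B$. Before the join we therefore have $r(a,b)\le f(B)=|O(B)|+1\le f(X)=r(a,b)$. Equality forces $X=A$ and gives the statement.

(iii) The common token gives $f(X-Y)+f(Y-X)\le f(X)+f(Y)-2$. So (2) fails for $R$, and (1) makes the union tight. □

### 3.2 A fractional packing with small codegrees

Let $n\le2k$ be the number of small cells. Put $h_0=\max\{2D^2,\lceil20/\eta\rceil\}$ and $h=4h_0$. To *dissolve* a cell $C$ is to make it a rich cluster by itself, with the tokens $w|_C$ and one more. This costs at most $D$.

We first order the small cells. For an integer $\rho$, make two cells adjacent if some pair between them has requirement at least $\rho$. The components of this graph are the *$\rho$-atoms*. Over all $\rho$ they form a laminar family. Keep the atoms that consist of at most $h$ small cells whose offer sizes differ by less than $D$, and add all singletons of small cells. The maximal sets so obtained are the *molecules*. List the molecules by nondecreasing maximum offer size, keeping the cells of each molecule consecutive.

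Cut this list into *blocks* of $\mu$ consecutive cells; the first and last blocks may be shorter. A *part* of a cluster is its nonempty intersection with a block.

Our linear program has a variable $x_Q\ge0$ for every cluster with at most $h$ cells and at most $hD+1$ tokens, with leaves colored. For every block it also has a probability distribution on the partitions of that block. The constraints are as follows.

- For every nonempty subset $P$ of a block, the clusters having $P$ as a part have total value $\pi_P$. Here $\pi_P$ is the probability that $P$ occurs in the partition of its block.
- For any two cells in different blocks, the clusters containing both have total value at most $\zeta$.
- The cost is at most $\bar c+\eta k/2$. Color $\chi$ has total value at most $n_\chi$, and the shortfalls sum to at most $\eta k/2$.

**LEMMA 3.2.** *For every positive function $\zeta(\mu)$, the program with $\zeta=\zeta(\mu)$ is feasible for some choice of blocks with $\mu$ bounded by a constant.*

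PROOF. Choose a small constant $\xi>0$, and then a large even constant $m$. For a large suitable $N$, take $(1-\delta)N$ copies of $\mathcal P_0$ and $\delta N$ copies of $\mathcal P_1$. We will rearrange their $nN$ cell copies into new clusters. Two cell copies are *tied* as long as they have always been in the same cluster. Initially there are at most $hnN$ tied pairs.

*Choosing the blocks.* Given $\lambda\ge h$, put $\mu=\lceil\lambda h/\xi\rceil$ and $\zeta=\zeta(\mu)$, and let $\lambda'$ be sufficiently large in terms of these constants. Iterating $\lambda\mapsto\lambda'$ gives $\lceil h/\xi\rceil$ disjoint ranges $(\lambda,\lambda']$. For one of them, at most $\xi nN$ tied pairs have their distance in the list in that range. Fix this range.

For some offset of the blocks, at most $\xi nN$ tied pairs at distance at most $\lambda$ lie in different blocks. Fix this offset. Call a tied pair *marked* if its distance exceeds $\lambda'$.

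*Choosing clusters to rearrange.* The *load* of two cells is the number of current clusters containing copies of both. Two clusters *conflict* if they meet a common block, or if a cell of one and a cell of the other have load at least $\zeta N/2$. A cluster conflicts with at most $(h\mu+2h^2/\zeta)N$ others.

Suppose that at least $\xi kN$ clusters contain marked pairs. Then some gap of the list is straddled by marked pairs from at least $\xi\lambda'N/2$ clusters. By the choice of $\lambda'$, these include a conflict-free family of any prescribed constant size.

By the pigeonhole principle and Ramsey's theorem, we extract from it $Q_1,\dots,Q_m$ with two properties. First, they have the same kind, color and tree shape, including the positions of the objects chosen below. Second, each inclusion of offers and each relation $\prec$ considered below holds for all $i<j$ or for none. We may reverse the sequence.

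In each of the following cases we separate a marked pair. Cells left over by an operation are dissolved.

**Case 1: The clusters have tokens.** Root each at a token. Among the edges that separate a marked pair, choose one whose lower side $A_i$ is minimal. Then $A_i$ contains no marked pair. Unsplit this edge, and let $B_i$ be the other side. It has at least two tokens. If so does $A_i$, we keep both as rich clusters.

Otherwise, suppose first that $O(A_1)\subseteq O(A_2)\subseteq\cdots$. Join $B_i$ with $A_{i+1}$ for $i<m$. By Lemma 3.1(ii), $A_i\not\prec B_i$. Hence $A_{i+1}\not\prec B_i$, and the joins are $K$-feasible. If the $Q_i$ are leaves, all branch offers stay in the chain of their color, and the color remains allowed.

If the offers $O(A_i)$ are pairwise non-nested, then the $Q_i$ are rich, by regularity. Join the $A_i$ in pairs, and keep the $B_i$ as rich clusters. The new closed clusters contain no marked pair.

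We now turn to closed clusters. By the atoms of a closed cluster $Q$ we mean the $(|O(Q)|+1)$-atoms of its cells. They lie inside $Q$, since $R(Q)\le|O(Q)|$. A cell $C$ in an atom with several cells satisfies $|O(Q)|<R(C)\le|O(C)|+w(C)$. Therefore

$$|O(Q)|-D<|O(C)|\le|O(Q)|,\tag{6}$$

and every atom lies in a molecule. A tree edge is *critical* if it separates a pair with requirement greater than $|O(Q)|$. By $K$-feasibility, both sides of a critical edge have offer $O(Q)$.

Take the marked pair of $Q_i$ that straddles the chosen gap, and let $C_i'$ be its later cell. On the tree path from the earlier cell to $C_i'$, let $C_i$ be the last cell that belongs to the atom of the earlier cell. Let $e_i$ be the next edge of the path. Unsplitting $e_i$ gives one-token components $A_i\supseteq C_i$ and $B_i\supseteq C_i'$. The ordering of the molecules gives

$$|O(C_i)|\le|O(C_j')|+D\qquad\text{for all }i,j.\tag{7}$$

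**Case 2: The edges $e_i$ are critical.** If the offers $O(Q_i)$ are pairwise non-nested, join the $A_i$ in pairs and the $B_i$ in pairs. So assume $O(Q_1)\subseteq O(Q_2)\subseteq\cdots$. If the atom of $C_i$ has several cells, then (6) and (7) rule out a strictly increasing sequence, and these offers are all equal.

Let $T_i$ be the maximal subtree of critical edges that contains $C_i$. It is a union of atoms. Deleting its edges divides $Q_i$ into *lobes*, one for each cell of $T_i$. For $i<m$, replace the lobes of the atom of $C_{i+1}$ in $Q_{i+1}$ by the corresponding lobes of $Q_i$. Each lobe keeps its own ends of the critical edges. Call the result $Q'$.

An end cell of $T_i$ belongs to an atom with several cells, and its lobe has offer $O(Q_i)$. So end lobes are replaced only when the offers are equal. It follows that both sides of every former critical edge have offer $O(Q_{i+1})=O(Q')$ in $Q'$.

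We check that $Q'$ is $K$-feasible. Let $X\subseteq Q'$ have demand $(a,b)$. Let $P$ be the lobe containing $a$, and suppose it comes from $Q_j$. Each critical edge at $P$ leads to a subtree in $Q_j$ and to a counterpart in $Q'$. Let $X^\circ$ consist of $X\cap P$ and of those subtrees of $Q_j$ whose counterpart, together with its connecting edge, lies inside $X$. Every other critical edge with its $P$-end in $X$ either crosses $X$ or leads to a counterpart that $X$ divides. Thus $f(X^\circ)$ in $Q_j$ is at most $f(X)$ in $Q'$.

If $b\notin X^\circ$, this gives $f(X)\ge r(a,b)$. Otherwise $O(X)=O(Q')$ and $r(a,b)\le|O(Q_j)|+1$. A violation would force $r(a,b)=|O(Q_j)|+1$ and $X=Q'$. But then $a$ and $b$ lie in one atom of $Q_j$, and this atom is contained in $Q'$. This contradicts $b\notin X$.

The marked pair is separated, because $C_i'$ is not in a lobe of the atom of $C_i$.

**Case 3: The edges $e_i$ are not critical.** By Lemma 3.1(ii), $A_i$ and $B_i$ are incomparable under $\prec$. If $A_i$ and $B_j$ are incomparable for all $i<j$, join $A_i$ with $B_{i+1}$; proceed symmetrically if they are incomparable for all $i>j$. If the $A_i$ are pairwise incomparable and so are the $B_i$, join each family in pairs.

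Otherwise $A_i$ and $B_j$ are comparable whenever $i\ne j$, and we may assume that one of the two sequences increases under $\prec$. Transitivity and the incomparability of $A_i$ and $B_i$ then force

$$A_i\prec B_j\quad\text{and}\quad B_i\prec A_j\qquad\text{for all }i<j.$$

So $O(B_i)\subseteq O(B_{i+2})$. The inclusion is strict, since $B_i\prec A_{i+2}$ and $B_{i+2}\not\prec A_{i+2}$. For large $m$, (7) gives $|O(B_{m-1})|>|O(C_m)|+D$.

From now on we change only $Q_m$, and drop its index. Let $X$ witness $B_{m-1}\prec A$. By (6), the atom of $C$ is $\{C\}$. The inner node of $X$ is not in $C$, because

$$R(X\cap C)\le d_{H-K}(X\cap C)+|O(C)|+D<f(X).$$

So it lies in a subtree $A'$ of $A$ that hangs from $C$ by an edge $e'$.

Unsplit $e'$. The value $f(X\cap A')$ in $A'$ is at least $R(X)$, which is the value $f(X)$ in $A$. But $X$ contains the token of $A$, and this token is outside $A'$. Comparing the two values term by term shows that $X\cap A'$ is tight and contains the token of $A'$, that $O(X\cap A')=O(X)$, and that $A-A'\subseteq X$. In particular $O(A')=O(A)$, so $A'\not\prec B$.

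Suppose that $B\prec A'$. Lemma 3.1(iii) gives $Q-A'\prec A'$, so $e'$ is critical by Lemma 3.1(ii). The pair that makes it critical is not separated by $e$ and has no node in $C$. So it has a node in another subtree of $A$ hanging from $C$. That subtree has offer $O(Q)$ and lies in $X$. This gives $B\prec A$, a contradiction.

We may therefore join $A'$ with $B$, and keep $A-A'$ as a rich cluster. This separates $C$ from $C'$.

*Accounting.* Whenever Case 2 or 3 creates a closed cluster with more than $h_0$ cells, we give it two tokens. So closed clusters with marked pairs have at most $h_0$ cells, clusters with tokens have at most $2h_0$, and all clusters have at most $h$. A cell of a rich cluster never again lies in a closed cluster with a marked pair. Hence these extra tokens cost at most $nN/h_0\le\eta kN/10$ in total.

Apart from this, only dissolving changes the cost or the color counts. An operation that dissolves cells dissolves at most $h$ of them, and separates at least $m$ tied pairs. So at most $h^2nN/m$ cells are dissolved.

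When fewer than $\xi kN$ clusters contain marked pairs, dissolve every cluster that has a tied pair in different blocks. There are at most $5\xi kN$ such clusters. For small $\xi$ and large $m$, the total increase in cost and the total loss of leaves are each at most $\eta kN/2$.

Two cells from different blocks now share a cluster only if an operation brought them together. This happens only while their load is below $\zeta N/2$, and it raises the load by one. So their final load is at most $\zeta N$.

Operations never combine clusters that meet a common block. Hence the final clusters induce a partition on each of the $N$ copies of each block. If a rich cluster has more than $hD+1$ tokens, replace them by $w$ and one more token. Giving each final cluster the value $1/N$ satisfies the program. □

### 3.3 Rounding

**LEMMA 3.3.** *For every $h$ and $\xi>0$ there is $\zeta>0$ with the following property. Let a hypergraph on $n$ nodes have hyperedges of size at most $h$, with nonnegative values of total $W$. Suppose the total value at each node is at most $1$, and at each pair of nodes at most $\zeta$. Then a matching of size at least $W-\xi n$ can be found in deterministic polynomial time.*

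PROOF. We include the standard argument because we need the algorithm. Let $y_e$ be the values, and fix a small $\tau>0$. Select each $e$ independently with probability $\tau y_e$, and output the selected hyperedges that meet no other selected one. Their number is at least the number selected minus the number of ordered intersecting selected pairs. This has expectation at least $\tau(1-h\tau)W$.

Delete the nodes of all selected hyperedges. Delete further nodes independently, so that each node survives with probability exactly $1-\tau$. A set of $j\le2h$ nodes then survives with probability $(1+O(\zeta))(1-\tau)^j$. Give each surviving hyperedge the value $y_e(1-\tau)^{1-|e|}$.

Conditioned on its survival, the total value at a node has mean at most $1+O(\zeta)$ and variance $O(\zeta)$. Scaling down at overloaded nodes therefore leaves expected total value at least $(1-\tau)W-O(\sqrt\zeta)n$. Values at pairs grow by only a constant factor.

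After a constant number $t$ of rounds, the expected matching size is at least $c_tW-O(\sqrt\zeta)n$, where $c_t=(1-h\tau)(1-(1-\tau)^t)$. Choose $\tau$, $t$ and $\zeta$ in this order.

To derandomize a round with $t$ rounds remaining, consider the above lower bound on its output plus $c_{t-1}$ times the remaining value. Bound each overload using $|z|\le z^2/\sqrt\zeta+\sqrt\zeta$, where $z$ is the deviation from the conditional mean. The resulting estimator is a sum of polynomially many products of independent variables, so the method of conditional expectations applies. □

We now round a solution of the linear program. Let $\xi$ be a sufficiently small constant, and put $\theta=\xi2^{-\mu}$. Discard the clusters that have a part $P$ with $\pi_P<\theta$. Their total value is at most $\xi n$.

Choose a partition of each block independently from its distribution. Set $y_Q=x_Q/\prod_P\pi_P$, where the product is over the parts of $Q$, if all these parts are chosen. Set $y_Q=0$ otherwise. Then $\mathbb E\,y_Q=x_Q$.

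Regard the clusters as hyperedges on the chosen parts. The value at a pair of parts is at most $\theta^{-h}\zeta$. Conditioned on being chosen, a part has expected value at most $1$. The variance is at most $\theta^{-2h}h\mu\zeta$, since two clusters through the part are conditionally independent unless they share another block.

The *type* of a cluster consists of its kind, color, cost and number of cells. There are constantly many types, and the total value of each has variance $O(n)$. Suppose that $\zeta(\mu)$ is small enough and $k$ is large. After scaling down at overloaded parts, the type totals then differ from those of the program by $O(\xi k)$ altogether, in expectation. We derandomize this choice as in Lemma 3.3.

Discard the types of total value below $1/\zeta$. For each remaining type of total value $W'$, add $\lceil W'\rceil$ dummy nodes. Replace each hyperedge of this type by copies extended by one dummy node each, and divide its value equally among them. Apply Lemma 3.3 with $h+1$ in place of $h$.

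The matching has at most $\lceil W'\rceil$ clusters of each type, and its size is at least the total value minus $O(\xi k)$. So all type totals are preserved up to a total error of $O(\xi k)$. Dissolve the $O(h\xi k)$ uncovered cells, and add a token to any leaves in excess of $n_\chi$. For small $\xi$ this is the required packing.

The algorithm tries the constantly many choices of blocks in Lemma 3.2. This proves Theorem 1.4.

## 4. PROOF OF THEOREM 1.1

### 4.1 Reductions and parameters

Given an instance of Element-CA, subdivide each edge inside $S$ by a new node with no requirements. Then replace each node of $S$ by a hyperedge on its neighbors. For new edges on $V-S$, element-connectivity becomes hyperedge-connectivity. Some optimal solution of Element-CA uses only such edges [Nutov 2009, Claim 4.2]. We choose $w$ supported on nodes that have a positive requirement, so our solution also uses only such edges. It thus suffices to treat Hypergraph Edge-CA.

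Let $\varepsilon\le1/10$ be rational. We find a solution of size at most $(1+7\varepsilon)k$.

If $w(V)\ge|V|/\varepsilon$, run the polynomial-time Legal Pairs Algorithm of [Nutov 2009, Section 3]. It splits $(\emptyset,w)$ until at most $|V|$ tokens remain, and returns at most $(w(V)+|V|)/2\le(1+\varepsilon)k$ edges. Otherwise $k\le w(V)<|V|/\varepsilon$, and we try all values of $k$. If $k$ is below a constant depending on $\varepsilon$, we use exhaustive search. So assume that $k$ is known and large.

Let $c$ be a sufficiently small absolute rational constant, and put

$$\alpha=c\varepsilon^2,\quad \delta=\frac{\alpha\varepsilon}{200},\quad \eta=\delta\alpha,\quad D=\lceil1/\eta\rceil,\quad M=\lceil\varepsilon k\rceil,\quad s=\lceil\alpha M/10\rceil.$$

In this section $O(\cdot)$ hides only absolute constants, independent of $c$.

Call $K$ *anchored* if it is $M$-anchored in some stuck draft of cost at most $2k$. Subsets of anchored sets are anchored. A $K$-component is *thin* if it is a tree with one token and weight at most $D$.

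For $L\subseteq E$, let $\Pi(L)$ be the number of $L$-cells of positive weight minus $\nu(R-|L|-d_{H-L})$. The first term is nondecreasing in $L$, and the second is nonincreasing. So $\Pi$ is nondecreasing, and $|\Pi|\le2k$.

### 4.2 Properties of drafts

**LEMMA 4.1.** *Let $K$ be anchored.*

(i) *A family of disjoint sets, each having $p>0$ and containing a member of $K$, has at most $12/\varepsilon$ members.*

(ii) *Let $L\subseteq K$. An $L$-cell that contains a member of $K-L$ has weight at least $M$. At most $\Pi(K)-\Pi(L)+2/\varepsilon$ $K$-cells of positive weight meet a member of $K-L$.*

PROOF. Consider the draft in which $K$ is anchored. By Lemma 2.1, each set in (i) has $g+d_F\ge M/3$. These values sum to at most $4k$.

For (ii), follow a path inside each anchor from the given hyperedge to the token. The path uses no member of $K$. Its first token or end of an $F$-edge has positive weight and lies in the $L$-cell. So this cell has weight at least $M$, and there are at most $2/\varepsilon$ such cells. The last bound follows from the first term of $\Pi$. □

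**LEMMA 4.2.** *In a $K$-feasible draft, let an $F$-edge be a bridge of a $K$-component $Q$, with a token-free side $A$. Let $g_0\ne0$ be a nonnegative integer vector supported on $Q-A$.*

(i) *If $g_0$ is a $q_L$-transversal on $Q-A$ with the bridge deleted, then it is one on $Q$.*

(ii) *If $O(A)\subseteq L$, the converse holds.*

PROOF. (i) Only sets $X$ with inner node in $A$ need checking. We have $q(X\cap A)\le0$. If the bridge crosses $X\cap A$, then either $X$ contains $Q-A$, or $X$ is crossed by a hyperedge of $H-K+F$ that is not inside $A$. This compensates for the bridge.

(ii) Let $X\subseteq Q-A$ contain the end of the bridge. Its constraint follows from that of $X\cup A$ in $Q$, unless its demand has a node in $A$. In that case $R(X)\le R(A)\le|L|+1$. The constraint then holds, since $X$ either contains the support of $g_0$ or is crossed by a hyperedge of $H-K+F$ inside $Q-A$. □

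**LEMMA 4.3.** *In a $K$-feasible draft, let $U$ be a union of $K$-components. Let $A_1,\dots,A_m$ be one-token components outside $U$, and let $L_1\subseteq\dots\subseteq L_m$ satisfy $L_j\subseteq O(A_j)$. Let $z_1,\dots,z_m$ be tokens in $U$ such that:*

- *for each $j$, deleting $z_1,\dots,z_j$ leaves a $q_{L_j}$-transversal on $U$;*
- *every component containing some $z_j$ has a token outside this list.*

*Then splitting each $z_j$ with the token of $A_j$ preserves $K$-feasibility.*

PROOF. Suppose the inner node of $X$ is in $A_j$. If $X$ contains the former token of $A_j$, follow a path from it to a remaining token. The path supplies a token in $X$ or a crossing hyperedge, as in Lemma 4.2(i).

Suppose the inner node is in $U$. Let $j$ be the largest index with $z_j\in X$ and $A_j\subseteq X$; if there is none, put $j=0$ and $L_0=\emptyset$. Then $O(X)\supseteq L_j$. Each $z_l\in X$ with $l>j$ is compensated by its new edge or by a hyperedge inside $A_l$ that crosses $X$. The $q_{L_j}$-constraint for $X\cap U$ now gives $f(X)\ge R(X)$. □

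Given a minimal $q_L$-transversal $g_0\le g$ on $U$, we call the tokens of $g-g_0$ in $U$ *spare for $L$*. There are $g(U)-\nu_L(U)$ of them. The next lemma turns $K$-feasibility into feasibility.

**LEMMA 4.4.** *Let $K$ be anchored, let $(F,g)$ be $K$-feasible with cost at most $3k$, and let $u\ge1/\varepsilon$. Suppose a union $U$ of $K$-components has at most $u$ tokens spare for $K$, and every other $K$-component has at most $u$ tokens. Then $O(u/\varepsilon)$ additional tokens make the draft feasible.*

PROOF. We first show that every set $X$ satisfies

$$v(X):=q(X)-g(V-X)\le3u.$$

Cover the non-spare tokens of $U$ by disjoint sets $Z$ as in Lemma 1.2(i), and let $u_Z$ count the spare tokens in $Z$. Then $g(Z)-u_Z=q_K(Z)\le q(Z)\le g(Z)$. In particular, $Z$ misses at most $u_Z$ members of $K$.

Process the sets $Z$ in turn. If (2) holds for $q$ on $X,Z$, then $q(X-Z)\ge q(X)+g(X\cap Z)-u_Z$. Replace $X$ by $X-Z$; this lowers $v$ by at most $u_Z$. If (1) holds, then

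$$g(V-X)\ge q_K(V-(X\cup Z))=q_K(X\cup Z)\ge q(X\cup Z)-u_Z\ge q(X)-2u_Z,$$

so the current value of $v$ is at most $2u$, and we stop. If we never stop, the final set has at most $u$ tokens in each component, so $v(X)\le q(X)\le u$. Since $\sum u_Z\le u$, the bound follows.

Now let $Y$ have demand $(a,b)$. By averaging, some anchor $W$ avoids $a$ and $b$ and contains only $O(1/\varepsilon)$ tokens and ends of new edges, counting both $(F,g)$ and the draft in which $K$ is anchored. Let $X$ be whichever of $Y$ and $V-Y$ avoids $a_W$. The set $X-W$ contains no member of $K$, so (4) gives

$$q(X-W)=p^F(X-W)\ge p^F(Y)-O(1/\varepsilon).$$

If $X=Y$, use $g(Y)\ge q(X-W)$. Otherwise use $v(X-W)\le3u$. In both cases $\sigma(Y)\ge-O(u)$.

A set with negative slack has $p>0$ and contains a member of $K$. By Lemma 4.1(i), $\nu(-\sigma)=O(u/\varepsilon)$. Add a minimal transversal of the skew-supermodular function $-\sigma$. It can be chosen in the support of $w$, which meets every set with $p>0$. □

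The *thin leaves* of a stuck draft with more than $6M$ tokens are its thin components for the set given by Theorem 1.3. The last lemma traces thin leaves back through a sequence of splittings.

**LEMMA 4.5.** *Let $K$ be anchored and let $L\subseteq K$. Let $\mathcal D'$ be a stuck draft with more than $6M$ tokens, obtained by splittings from a feasible draft $\mathcal D$. Let $K'$ be the set that Theorem 1.3 gives for $\mathcal D'$.*

(i) *A $K$-component of $\mathcal D$ with at most $M/2$ tokens contains no member of $K'-K$. Hence it lies in one $K'$-component of $\mathcal D'$.*

(ii) *Let $U$ be a union of $K$-components of $\mathcal D$ that includes all those with more than $M/2$ tokens, and suppose at most $M/4$ of its tokens are spare for $L$. Then every thin leaf of $\mathcal D'$ that misses a member of $L$ contains a spare token or a thin $K$-component of $\mathcal D$.*

(iii) *Every thin leaf of $\mathcal D'$ with offer $L$ contains a thin $K$-component of $\mathcal D$ whose offer is contained in $L$.*

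PROOF. (i) Otherwise all $M$ anchors of $K'$ meet the component. Each anchor is connected and has a token. So it contains a token that the component had in $\mathcal D$, or it contains a member of $K$. Lemma 4.1(i) gives $M\le M/2+12/\varepsilon$, which is false for large $k$.

(ii) Let $A$ be the thin leaf, and suppose it contains a non-spare token of $U$. This token lies in a set $Z\subseteq U$ with $g_0(Z)=q_L(Z)$. We may take $Z$ connected, by passing to the component of its inner node in $H-K+F$. If $Z$ has $u_Z$ spare tokens, then in $\mathcal D$

$$0\le\sigma(Z)\le u_Z-|L-O(Z)|.$$

Splittings do not raise slacks. So $Z$ contains no member of $K'$, by Lemma 2.1, and hence $Z\subseteq A$. Since $A$ misses a member of $L$, we get $u_Z>0$.

We may thus assume that $A$ contains no token of $U$. Consider the $K$-components of $\mathcal D$ that have a token in $A$. By (i), they lie in $A$, and each of their cells lies in one $K'$-cell. As $A$ is a tree, they are trees, and the splittings connect them into a forest. In the tree of this forest that holds the token of $A$, say with $m$ components, there were $2m-1$ tokens. So one of these components had exactly one token, and it is thin.

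(iii) The thin leaf is a union of $L$-cells and has weight less than $M$. By Lemma 4.1(ii), it meets no member of $K-L$. It is therefore a union of $K$-components of $\mathcal D$, with the same cells, connected as a tree. Count tokens as in (ii). □

### 4.3 The algorithm

**The Chain Algorithm**

Start with $\mathcal D\leftarrow(\emptyset,w)$ and $i\leftarrow M$, and split until $\mathcal D$ is stuck.

**Phase 1:** While $\mathcal D$ has more than $6M$ tokens and at least $2M+5$ thin leaves, do:

1. List the thin leaves $A_1,A_2,\dots$ by nondecreasing offer. Put $I=O(A_{i-s})$, $J=O(A_i)$ and $K=O(A_{i+5})$.
2. If $\Pi(K)-\Pi(I)>\alpha k$, then $i\leftarrow i+s+5$.
3. Otherwise, if $\Pi(K)-\Pi(J)>\eta k$, then $i\leftarrow i+5$.
4. Otherwise, replace $\mathcal D$ by the draft given by Lemma 4.6.

**Phase 2:** Complete $\mathcal D$ to a solution as in Section 4.6.

**LEMMA 4.6.** *Suppose Step 4 is reached with $M\le i\le2M$ and with a draft of cost at most $(1+\varepsilon)k$. In polynomial time one can find a stuck draft of cost at most $(1+\varepsilon)k$ that has at most $6M$ tokens or satisfies both of the following.*

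(a) *Fewer than $i-s$ of its thin leaves miss a member of $I$, and fewer than $i$ miss a member of $J$.*

(b) *The number of thin leaves that miss a member of $J$ or have offer $J$ is smaller than in $\mathcal D$.*

Assume this lemma for now, and suppose Phase 1 continues after Step 4. By (a), every member of $J$ meets at least two new thin leaves, so it belongs to the new set from Theorem 1.3. Since the offers form a chain, (a) shows that $I$ and $J$ never shrink.

Step 2 raises $\Pi(I)$ by more than $\alpha k$, and Step 3 raises $\Pi(J)$ by more than $\eta k$. Hence, throughout,

$$i\le M+\frac4\alpha(s+5)+\frac{20}\eta\le2M.$$

The set $J$ grows at most $|E|$ times. By (b), Step 4 is executed $O(k)$ times while $J$ stays the same. So Phase 1 runs in polynomial time.

The next two subsections prove Lemma 4.6.

### 4.4 Eliminating a thin leaf directly

From now on, cells and components refer to $K$. The thin components of $\mathcal D$ are exactly its thin leaves with offer contained in $K$. Indeed, any further member of the set from Theorem 1.3 lies in a component together with all $M$ anchors.

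Define the *surplus* of a draft as

$$\sum_{A}\max\bigl\{0,\ g(A)-\max\{2,\nu_J(A)\}\bigr\},$$

where $A$ ranges over the components. An unsplitting adds two tokens to one component, possibly cutting it in two, and does not lower the sum of the values $\nu_J$. So it raises the surplus by at most $2$.

The surplus of $\mathcal D$ is zero. Otherwise Lemma 4.3 would let us join $A_i$ to a spare token. By Lemma 2.1 this splitting would be feasible, whereas $\mathcal D$ is stuck.

We *normalize* the draft in three stages.

1. Unsplit edges as long as this can be done without creating a one-token tree. At the end, every component is a tree whose tokens lie in one cell.

2. Choose a set $\mathcal S$ of cells whose removal leaves subtrees, called *pieces*, of weight at most $D^2$. It consists of all large cells and at most $2k/D^2$ small ones. To find the small ones, repeatedly remove a deepest cell whose remaining subtree is too heavy.

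   A piece is *attached* if it has no token, its offer is contained in $J$, and exactly one $F$-edge leaves it, going to a large cell. It is *free* if it is a thin component with offer contained in $J$. Root these pieces at that edge or at their token.

3. While two branches of attached or free pieces have non-nested offers, unsplit the edges above them, if any, and join the two branches. This is $K$-feasible by Lemma 3.1(i). What remains of their pieces is no longer attached or free.

We stop early as soon as an operation makes the surplus positive or uses a branch of a free piece.

Detaching a branch in Stage 3 from a component that already has two tokens makes the surplus positive, by Lemma 4.2(ii). At most $2k/D$ components contain large cells. So Stage 3 performs $O(\eta k)$ operations. By Lemma 2.1, all drafts in this process are feasible, and they remain so after four more $K$-feasible splittings. No operation creates a thin component.

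Suppose we stop early. The surplus is then at most $4$, and at least four of $A_i,\dots,A_{i+5}$ are intact. In each component, take as many tokens spare for $J$ as it contributes to the surplus. Join these tokens to intact leaves from this list, in order. Lemma 4.3 applies with every $L_j=J$, and each receiving component keeps at least two tokens. Then split until the draft is stuck. The cost has not changed.

If more than $6M$ tokens remain, apply Lemma 4.5(ii) to the draft at the early stop. Take $L=J$, and let $U$ be the union of the components with more than $M/2$ tokens. Every spare token of $U$ was joined to a leaf that meets all members of $J$. By Lemma 4.5(i), a new thin leaf containing such a token also meets all members of $J$. So each new thin leaf that misses a member of $J$ contains an old one that misses the same member. This proves (a).

At least one old thin leaf with offer contained in $J$ has disappeared: either Stage 3 used it, or we joined $A_i$. Lemma 4.5(iii), applied to the draft just after the joins, now gives (b).

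### 4.5 Repacking the small cells

Suppose the normalization of $\mathcal D$ does not stop early. Let $B$ be the union of the large cells, and let $\varphi(L)$ be the value of $\nu_L(B)$ when there are no new edges. With no new edges we have $q_L\le R-|L|-d_{H-L}$, with equality for $L=K$. Additivity over cells gives

$$0\le\varphi(L)-\varphi(K)\le\Pi(K)-\Pi(L)\qquad(L\subseteq K).\tag{8}$$

For the analysis, also normalize an optimal solution, viewed as a draft without tokens. In this second normalization use $I$ in place of $J$, and never stop early.

**CLAIM 4.7.** *The two normalized drafts give partitions $\mathcal P_0$ and $\mathcal P_1$ of the small cells into clusters of at most $2D^2$ cells, whose leaves are the attached and free pieces. There are also integers $\beta_0$ and $\beta_1\le3k$ such that*

$$\mathrm{cost}(\mathcal P_0)+\beta_0/2\le(1+\varepsilon)k+O(\eta k),\qquad \mathrm{cost}(\mathcal P_1)+\beta_1/2\le k+O(\alpha k),\tag{9}$$

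$$\varphi(L)+|\{\text{attached leaves of }\mathcal P_j\text{ with offer}\subseteq L\}|\le\beta_j\qquad(L\subseteq K),\tag{10}$$

$$\beta_0\le\ell_0+\varphi(K)+O(\eta k).\tag{11}$$

*Here $\ell_0$ is the number of attached leaves of $\mathcal P_0$.*

PROOF. Unsplit all edges at $\mathcal S$. Add one token to each large cell, and let $\beta_j$ be the number of tokens in $B$. Add $w|_C$ and one more token to each small cell $C\in\mathcal S$. These additions cost $O(k/D)$.

Give a second token to every one-token piece that is neither attached nor free. If the piece hung from a small cell of $\mathcal S$, move the token from the other end of its edge. Any other such piece has weight above $D$, or has an offer not contained in $J$ (in $I$, for the optimal draft). Lemma 4.1(ii) bounds the number of the latter. This proves (9).

For (10), leave in place the edges of the attached pieces with offer contained in $L$. Then remove these pieces one at a time, using Lemma 4.2(ii).

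For (11), recall that the surplus is zero after Stage 1. By Lemma 4.2(i), $B$ then holds at most $\varphi(J)+4k/D$ tokens. Stage 3 adds $O(\eta k)$ tokens and alters $O(\eta k)$ pieces. After Stage 1 the pieces and $\mathcal S$ form a forest, with tokens in at most one node of each tree. So all but $O(|\mathcal S|)$ edges at $B$ lead to token-free pieces with a single edge. All but $O(\eta k)$ of those pieces are attached, by Lemma 4.1(ii). Now use (8). □

Let $\mathcal C$ be the set of offers of all branches of the leaves of $\mathcal P_0$. By Stage 3 it is a chain, and it contains $I$ and $J$. The branch offers of the leaves of $\mathcal P_1$ also form a chain, and $\mathcal P_1$ has no free leaves.

We use the following colors, where $\theta$ ranges over the multiples of $\lceil\eta k\rceil$ in $[0,3k]$.

| Color | Used for | Allowed offers $O$ |
|---|---|---|
| $(0,\theta)$ | attached leaves of $\mathcal P_0$ | $O\in\mathcal C$ and $\varphi(O)\le\theta$ |
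| $(1,\theta)$ | attached leaves of $\mathcal P_1$ | $O\subseteq I$ and $\varphi(O)\le\theta$ |
| $(\mathrm{free},L)$, $L\in\{\emptyset,I,J\}$ | free leaves of $\mathcal P_0$ | $O\in\mathcal C$ and $O\supseteq L$ |

Give each leaf the smallest possible $\theta$ or the largest possible $L$. Both packings are then regular.

The algorithm guesses $\beta_1$, the cost of $\mathcal P_1$, and its color counts. There are polynomially many guesses, and the conclusion of Lemma 4.6 can be tested for each. Consider the correct guess, and apply Theorem 1.4. We speak of 0-leaves, 1-leaves and free leaves of the resulting packing, according to their colors.

Put $\delta_0=1-\delta$, $\delta_1=\delta$, and $\beta=\lceil\delta_0\beta_0+\delta_1\beta_1\rceil$. Let $N_j(L)$ count the $j$-leaves with offer contained in $L$. Then

$$N_j(L)\le\delta_j(\beta_j-\varphi(L))+O(\eta k).\tag{12}$$

Indeed, these leaves have colors with $\theta\ge\varphi(L)$. In $\mathcal P_j$, the leaves of such colors have nested offers with $\varphi>\varphi(L)-\lceil\eta k\rceil$. Apply (10) to the largest of these offers, or to $L$ if there is none.

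*Forming one chain.* As long as two of the 0-leaves and 1-leaves have non-nested offers, join them. Each join uses a 1-leaf, so there are at most $\delta k$ joins. Since $I\in\mathcal C$, both offers in each join are contained in $I$. Let $\ell$ be the number of 0-leaves and 1-leaves that remain.

Select these $\ell$ leaves, together with $\max\{0,\beta-\varphi(K)-\ell\}$ free leaves whose offers contain $I$. By (11), we need at most $4\delta k+O(\eta k)$ free leaves. At least $(1-\delta)s-\eta k$ are available, and $s\ge20\delta k$.

The selected offers form a chain. By (12), the number of selected leaves lies between $\beta-\varphi(K)$ and $\beta-\varphi(K)+O(\eta k)$. We claim that for every $L\subseteq K$,

$$\varphi(L)+|\{\text{selected leaves with offer}\subseteq L\}|\le\beta+O(\eta k).\tag{13}$$

If $L\not\supseteq I$, no free leaf is counted, and (13) follows from (12). If $L\supseteq I$, all 0-leaves with offer not contained in $L$ are selected. By (11) and (12), there are at least $(1-\delta)(\varphi(L)-\varphi(K))-O(\eta k)$ of them. So the left side of (13) is at most

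$$\beta+\delta(\varphi(L)-\varphi(K))+O(\eta k).$$

By (8), the middle term is at most $\delta\alpha k=\eta k$. This proves (13).

*Assembling the draft.* Place on $B$ a $q$-transversal whose size is the bound in (13), and reserve one further token in each large cell. (If $B$ is empty, no leaf is selected and no token is placed.)

Let $L_1\subseteq L_2\subseteq\cdots$ be the selected offers. Choose unreserved tokens $z_1,z_2,\dots$ in turn, so that deleting the first $j$ of them leaves the unreserved tokens a $q_{L_j}$-transversal. This is possible by (13) and Lemma 1.2(i). Join the selected leaves to these tokens, using Lemma 4.3.

Let $U$ be the union of the components that contain large cells. It has at most $\varphi(K)+O(\eta k)$ tokens. By Lemma 4.2(ii), $\nu_K(U)\ge\varphi(K)-2k/D$. Every other component has a bounded number of tokens. So Lemma 4.4 makes the draft feasible with $O(\eta k/\varepsilon)$ additional tokens.

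Note that $\eta/\varepsilon=c\delta\varepsilon$. By (9), for small $c$ the cost is at most

$$(1-\delta)(1+\varepsilon)k+\delta k+O(c\delta\varepsilon k)\le(1+\varepsilon)k.$$

Also, the additional tokens and the tokens of $U$ spare for $K$ together number less than $\delta M/2$. Every thin component is a free leaf or contains an additional token.

Split until the draft is stuck, and suppose more than $6M$ tokens remain. Apply Lemma 4.5(ii) with $L=K$, and Lemma 4.5(iii) with $L=J$. By the bounds on the free colors, each of the three counts in (a) and (b) is less than $1-\delta$ times its old value plus $\delta M/2$.

The old counts in (a) were below $i-s$ and $i$, and $i-s\ge M/2$. The old count in (b) was at least $i\ge M$. So (a) and (b) hold, and Lemma 4.6 is proved.

### 4.6 Phase 2

If at most $6M$ tokens remain, add a spanning tree on them. Otherwise let $K$ be the set from Theorem 1.3. There are fewer than $2M+5$ thin leaves, and at most $2k/D\le M$ other one-token trees.

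The components with several tokens have at most $6M$ tokens in total. None of these tokens is spare for $K$. Otherwise, Lemmas 4.3 and 2.1 would let us join it to a one-token component with offer $K$.

It remains to handle the one-token components that are not trees. If there are at least three, take an odd number $m$ of them, omitting at most one. In each, unsplit an edge that lies on a cycle. The component stays connected and now has three tokens.

Take a 3-connected cubic graph on $m+1$ nodes, and identify $m$ of its nodes with these components. For each edge between two such nodes, split one token from each of the two components. Three tokens remain.

This preserves $K$-feasibility. For each of the $m$ components $A$, its three former tokens are linked to the three remaining tokens by paths through distinct other components. So if $X$ has its inner node in $A$, every former token of $A$ in $X$ is compensated by its own remaining token or crossing hyperedge.

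Apply Lemma 4.4 with $u=1/\varepsilon$, and with $U$ the union of the original components with several tokens. It restores feasibility with $O(1/\varepsilon^2)$ additional tokens. At most $10M$ tokens now remain. Split until the draft is stuck, add a spanning tree on its tokens, and discard loops. The solution has size at most

$$(1+\varepsilon)k+5M+O(1/\varepsilon^2)\le(1+7\varepsilon)k.$$

Rescaling $\varepsilon$ proves Theorem 1.1.

## 5. OPEN PROBLEMS

The exponent of our running time depends on $\varepsilon$, and the constants coming from Ramsey's theorem are very large. Is there a scheme whose exponent is independent of $\varepsilon$? Can an additive error $O(k^{1-\gamma})$ be achieved in polynomial time, for some fixed $\gamma>0$?

Theorem 1.3 uses the hyperedges of the instance, so our proof does not apply to general skew-supermodular functions. That problem is APX-hard and admits ratio $3/2$ [Nutov 2009; 2021]. It would be interesting to determine its approximation threshold.
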